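\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lse}{\mathrm{lse}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Rate--Security--Computation Tradeoff of Relatively-Secure LLM-Based Steganography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A steganographic encoder that may deviate from a large language model (LLM) can embed more bits by steering the text toward contexts of high entropy. Huang, Tian, Narayanan, and Zheng cast this problem as a constrained Markov decision process with discount factor $\gamma$ and a total variation budget. For vocabulary size $n$ and context length $k$ the process has $n^k$ states, and it was solved completely only for $(n,k)=(2,1)$. We determine how many LLM calls the general problem requires. For every model and every context length, a decodable encoder meets the budget and comes within $\eps$ of the optimal rate with $n^{\kappa+o(1)}\poly(1/\eps)$ calls per token. The exponent $\kappa=\kappa(\gamma)$ is explicit and differs by less than one from the half-life $\ln 2/\ln(1/\gamma)$ of the discount. It equals $1$ at $\gamma=\frac12$. Once $k$ is at least of order $\ln\ln n$, no smaller exponent suffices at any fixed nontrivial budget. For each smaller exponent and each budget, we also find in closed form the first-order worst-case rate loss of the best encoder. The construction rests on the observation that candidate tokens too numerous to be examined can carry message bits instead.
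\end{abstract}

\section{Introduction}

In steganography, Alice sends Bob an innocent-looking signal that carries a secret message, while a warden Eve tries to notice that the message exists \cite{simmons}. When the signal is text and both parties hold the same LLM, Alice can feed her encrypted bits to an arithmetic decoder that selects the tokens one after another \cite{ziegler,meteor}. A token then carries, on average, as much information as the entropy of the distribution it was drawn from.

That entropy is often small. Against a weak warden, Alice may replace the model's distributions by nearby ones \cite{dai,shen}. Huang et al.\ \cite{odstega} called this setting relatively secure and found the best replacement for a single token. A token also changes the context of all later tokens, so Huang, Tian, Narayanan, and Zheng \cite{source} formulated the whole task as a constrained Markov decision process (CMDP) \cite{altman}. They reduced it to a convex program over all $n^k$ contexts, solved the case $(n,k)=(2,1)$ and the first regime of $(2,2)$, and studied $(3,1)$ numerically. A related CMDP has since been used for watermarking \cite{guo}. The obstacle identified in both \cite{odstega} and \cite{source} is the size of a real model: its states cannot be listed, and looking ahead appears too expensive.

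This leaves open whether an encoder can reach the CMDP optimum at an affordable cost, and what it must give up if it cannot. We answer both questions, counting LLM calls. Exhaustive look-ahead to accuracy $\eps$ takes about $n^{\ln(\ln n/\eps)/\ln(1/\gamma)}$ calls, an exponent that grows with both $n$ and $1/\eps$. We show that the true exponent is a constant $\kappa(\gamma)$, independent of the accuracy and of the budget. Roughly, optimal embedding costs as much as exhaustive search over one half-life of the discount. Below this threshold we determine the three-way tradeoff among rate, deviation, and calls to first order in $\ln n$.

General planning methods do not give this result. Sparse sampling \cite{kearns} and optimistic planning \cite{hren} avoid any dependence on the number of states, but in the worst case they expand all actions over the effective horizon. For smooth Bellman operators, Grill et al.\ \cite{grill} estimate a value with $\tilde O(\eps^{-4})$ calls, and Dam \cite{dam} obtains $\tilde O(\eps^{-3})$ under stronger smoothness. Their dependence on $\eps$ is better than ours. However, they treat the number of actions as a constant and expand every action to a depth that grows with it, so they are not polynomial in $n$. The bounds of Meunier et al.\ \cite{meunier} are free of the number of actions, but need a contraction condition that limits the range of the values, and here that range grows like $\ln n$. In steganography, Dedi\'c et al.\ \cite{dedic} bounded the number of channel \emph{samples} that secure embedding requires. That cost disappears when a call returns the next-token probabilities, as it does here.

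Several of our tools are borrowed. We use sequential halving \cite{karnin}, which has been applied to tree search in \cite{cazenave,danihelka}. We let the message select a bin of tokens as in \cite{fang}, approximate a sum by maxima over random subsets as in \cite{ermon}, estimate sums by exponential minima as in \cite{cohen}, and pass from approximate counting to sampling as in \cite{jvv}. The step from accuracy $\sqrt\eps$ to accuracy $\eps$ follows the idea of \cite{grill}, and hiding a rewarding path is a standard lower-bound device \cite{kearns}. The new ingredient is an exact exchange between search effort and embedded entropy, which makes the upper and lower bounds meet.

\section{Preliminaries}

\subsection{The CMDP Model}

We use the model of \cite{source}, with entropy measured in nats. The token set $\X$ has size $n\ge2$. A state $s\in\X^k$ lists the last $k$ tokens, and $si$ is the state reached from $s$ by emitting $i$. A \emph{model} assigns a next-token distribution $p_s$ to every state. The prompt $S_0$ has a known distribution.

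At time $t$ a policy chooses a distribution $A_t$ on $\X$, called its action, and the encrypted message draws the next token from $A_t$. Policies may be randomized and may depend on the history. With $\TV(a,p)=\frac12\|a-p\|_1$ and $0<\gamma<1$, the embedding rate and the deviation are
\begin{equation}
R=(1-\gamma)\,\E\sum_{t\ge0}\gamma^tH(A_t),\qquad
C=(1-\gamma)\,\E\sum_{t\ge0}\gamma^t\,\TV(A_t,p_{S_t}).
\end{equation}
For $\beta\in[0,1]$, the optimal rate is $R^*(\beta)=\sup\{R:C\le\beta\}$. The unnormalized budget of \cite{source} is $b=2\beta$. Since policies can be mixed at time zero, $R^*$ is concave.

\subsection{Prices and Value Functions}

For a price $\lambda\ge0$ and $q\in\mathbb R^{\X}$, let
\begin{equation}
\Phi_s(a,q)=H(a)-\lambda\,\TV(a,p_s)+\langle a,q\rangle .
\end{equation}
The \emph{value} of a policy at price $\lambda$ is $\E\sum_t\gamma^t\Phi_{S_t}(A_t,0)$. By discounted dynamic programming, the best value from state $s$ satisfies
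\begin{equation}\label{eq:bellman}
V_\lambda(s)=\max_a\Phi_s\big(a,\gamma V_\lambda(s\,\cdot)\big),\qquad
0\le V_\lambda\le D:=\frac{\ln n}{1-\gamma},
\end{equation}
where $V_\lambda(s\,\cdot)$ is the vector $(V_\lambda(si))_i$. Every policy has $R-\lambda C\le(1-\gamma)\E V_\lambda(S_0)$, so
\begin{equation}\label{eq:weak}
(1-\gamma)\,\E V_\lambda(S_0)\ge R^*(\beta)-\lambda\beta .
\end{equation}
We write $\lse(q)=\ln\sum_ie^{q_i}$, $x_+=\max\{x,0\}$, and $\clip(x;y,z)$ for the point of $[y,z]$ nearest to $x$. Unless stated otherwise, constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on $\gamma$. Statements involving $\ln\ln n$ assume $n\ge16$.

\section{Problem Formulation}

A \emph{call} submits any state $s$ to the LLM and returns the vector $p_s$. We count only calls, and we assume exact arithmetic.

An arithmetic coder does not need the whole vector $A_t$. It needs only the probabilities of the binary decisions that lead to the emitted token, and the following definition takes advantage of this.

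\begin{definition}[Coder]
A coder is an algorithm that accesses the model only through calls and uses a random tape shared by Alice and Bob. To emit a token, it starts from the candidate set $\X$. It repeatedly splits the candidate set into two parts and computes a probability for each, and the arithmetic decoder selects one part, until a single token remains. The products of these probabilities define $A_t$. The coder uses $N$ calls per token if it never makes more than $N$ calls for one token. Any preprocessing is charged to the first token.
\end{definition}

The emitted token reveals all the decisions, so Bob can repeat Alice's computation and recover the message bits. As in \cite{source}, we take $H(A_t)$ as the measure of embedded information. The tape need not be secret, because the deviation is charged to the action that is used given the tape. The \emph{loss} of a coder with $C\le\beta$ is $R^*(\beta)-R$.

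\section{The Optimal Tradeoff}

\subsection{Solution Regimes}

Suppose that about $n^c$ calls per token are allowed, where $c\ge0$. Define
\begin{gather}
m=\lfloor c\rfloor+1,\qquad \beta_m=1-\gamma^m,\qquad
L(c)=2\gamma^m-1+(1-\gamma)(m-c),\\
\Lambda(\beta,c)=L(c)_+\,\min\Big\{\frac{\beta}{\beta_m},\frac{1-\beta}{1-\beta_m}\Big\},\\
\kappa=m_0+\frac{\gamma(2\gamma^{m_0}-1)}{1-\gamma},\qquad
m_0=\Big\lfloor\frac{\ln2}{\ln(1/\gamma)}\Big\rfloor .
\end{gather}
Since $\gamma^{m_0}\ge\frac12>\gamma^{m_0+1}$, we have $m_0\le\kappa<m_0+1$, and $L(c)>0$ exactly when $c<\kappa$. We will show that $\Lambda\ln n$ is the unavoidable loss. There are three regimes.
\begin{enumerate}
\item Regime I: $c<\kappa$ and $\beta\le\beta_m$. The loss grows linearly with the budget, because the best way to spend it cannot be found.
\item Regime II: $c<\kappa$ and $\beta>\beta_m$. The loss falls linearly with the budget, because uniform sampling becomes affordable.
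\item Regime III: $c\ge\kappa$. The limit on calls causes no first-order loss at any budget.
\end{enumerate}

\subsection{Solution for a Given Number of Calls}

\begin{theorem}[Achievability]\label{thm:ach}
For all $n,k,\beta$, and $c\ge0$, there is a coder with $n^c\,e^{O((\ln\ln n)^2)}$ calls per token that satisfies, on every model,
\[
C\le\beta,\qquad R\ge R^*(\beta)-\Lambda(\beta,c)\ln n-O(\ln\ln n).
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
Let $c\ge0$, $m\le k_0\le k$, and $1\le N\le n^c/(k_0\ln n)$. For every coder with $N$ calls per token, there is a model with strictly positive token probabilities on which $C\le\beta$ implies
\[
R\le R^*(\beta)-\big(\Lambda(\beta,c)-\gamma^{k_0+1}\big)\ln n+\frac4{1-\gamma}.
\]
\end{theorem}

The proofs are in Appendices \ref{app:ach} and \ref{app:conv}. The converse does not use decodability or the binary decisions. It holds for any randomized text generator with $N$ calls per token, with $A_t$ taken to be the conditional law of the next token given the preceding text.

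\begin{corollary}
Fix $\gamma,\beta,c$, let $n\to\infty$, and let $k\ge\ln\ln n/\ln(1/\gamma)$. Among coders that use $n^{c+o(1)}$ calls per token and meet the budget on every model, the smallest worst-case loss is $(\Lambda(\beta,c)+o(1))\ln n$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:ach} gives the upper bound. For the lower bound, apply Theorem \ref{thm:conv} with $k_0=\lceil\ln\ln n/\ln(1/\gamma)\rceil$ and the exponent $\max\{c,\log_n(Nk_0\ln n)\}$. This exponent tends to $c$ from above, and $\Lambda$ is right-continuous in $c$.
\end{proof}

The formula for $L$ has a simple meaning. Suppose that certain hidden words of length $m$ lead to contexts of full entropy. Forcing such a word uses budget $1-\gamma^m$, which could otherwise have bought rate $(1-\gamma^m)\ln n$. It earns $\gamma^m\ln n$ afterwards. A collection of $n^{m-c}$ such words is about as large as can escape $n^c$ calls, and choosing among them earns a further $(1-\gamma)(m-c)\ln n$. The net gain is $L(c)\ln n$. Theorem \ref{thm:ach} says that no model is harder than this one, however its contexts interact.

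\subsection{Attaining the Optimal Rate}

At the exponent $\kappa$, the remaining $O(\ln\ln n)$ loss can also be removed.

\begin{theorem}\label{thm:exact}
Let $0<\eps\le1$ and $\ell=\ln(16n/\eps)$.
\begin{enumerate}
\item For all $n,k,\beta$, there is a coder with $n^{\kappa}\eps^{-9}\ell^{O(\ln\ell)}$ calls per token that satisfies $C\le\beta$ and $R\ge R^*(\beta)-\eps$ on every model.
\item Fix $\beta\in(0,1)$ and let $k\ge\ln\ln n/\ln(1/\gamma)$. Every coder with this guarantee uses $\Omega\big(n^\kappa/(\ln n\,\ln\ln n)\big)$ calls per token as $n\to\infty$, with a constant depending on $\gamma$ and $\beta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:exact}. We have not optimized the power of $\eps$.

\subsection{Numerical Values}

The following table lists the threshold for several discount factors.
\[
\begin{array}{c|ccccc}
\gamma&0.25&0.5&0.6&0.75&0.9\\\hline
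\kappa&1/3&1&1.3&2.375&6.566
\end{array}
\]
For $\gamma<\frac12$ we have $\kappa=\gamma/(1-\gamma)<1$, so a near-optimal coder examines only a vanishing fraction of the possible next tokens. The experiments of \cite{source} use $\gamma=\frac12$. There $n^{1+o(1)}$ calls suffice for every context length, and $\Lambda(\beta,c)=(1-c)\min\{\beta,1-\beta\}$ for $c<1$. For $\gamma=0.9$, the largest loss over all budgets is $0.9\ln n$ at $c=0$, $0.72\ln n$ at $c=1$, and $0.558\ln n$ at $c=2$.

\section{The Look-Ahead Coder}\label{sec:coder}

We describe the coder for a fixed price $\lambda$. Lemma \ref{lem:cal} later chooses the price so as to meet the budget. The idea is as follows. If $K$ tokens look equally promising, each can be examined with only $1/K$ of the available calls, and the quality of the look-ahead drops. In return, the message can choose among the $K$ tokens, which earns $\ln K$ nats. Lemma \ref{lem:exchange} shows that this gain always pays for the drop.

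\subsection{Blocks and Halving}

Given an ordering of $\X$, cut the list into two consecutive parts whose sizes differ by at most one, and continue until only single tokens remain. The sets in this binary tree are called \emph{blocks}. For $0\le j\le\log_2n$ there are $2^j$ blocks at depth $j$, each with at least $n/2^{j+1}$ tokens. Nonnegative numbers $\widehat W(I)$ on the blocks define a \emph{tree action}: descend from the root, choosing each child with probability proportional to $\widehat W$, or uniformly if both numbers vanish. A coder realizes this action by computing $O(\ln n)$ of the numbers.

\emph{Halving} on a set $B$ with scores $z_K$ has one stage for each power of two $K\le|B|$, in decreasing order. Stage $K$ evaluates $z_K$ on the remaining tokens, of which there are at most $2K$. It retains the $K$ best, and we call this set $B_K$. All ties are broken by a fixed rule.

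\subsection{Plans}

A \emph{plan} has an integer depth $h\ge0$ and a real effort $N>0$. At a state $s$ it provides a number $v_{h,N}(s)\in[0,D]$, which is the value it promises, and a way of generating text. If $h=0$ or $N<1$, set $v_{h,N}(s)=0$. Whenever $v_{h,N}(s)=0$, the plan follows the unmodified LLM forever. For $h\ge1$ and $N\ge1$, write $p=p_s$ and proceed as follows.

\begin{enumerate}
\item \emph{Score the blocks.} Order $\X$ uniformly at random. For a block $B$, halving with $z_K(i)=\gamma v_{h-1,N/K}(si)$ defines
\begin{equation}
\mathrm{score}(B)=\max_K\Big\{\ln K+\min_{i\in B_K}z_K(i)\Big\}.
\end{equation}
Let $K(B)$ be the maximizing stage. A block is processed only when it is needed.

\item \emph{Choose a replacement distribution.} For $0\le j\le\log_2n$, let
\[
J_j=j\ln2+2^{-j}\sum_{B\text{ at depth }j}\mathrm{score}(B).
\]
Estimate each $J_j$ to within $1$ by sampling blocks. Let $\widehat J$ be the largest estimate, attained at $j^*$. Let $\sigma$ be the distribution that picks a uniform block $B$ at depth $j^*$ and then a uniform token of $B_{K(B)}$.

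\item \emph{Decide which tokens to keep.} Put $\iota_i=\min\{-\ln p_i,\ln n\}$ and $y_i=\iota_i+\gamma v_{h-1,N}(si)$, and define
\[
\mathcal K=\{i:y_i\ge\widehat J-\lambda\},\qquad
Y=\sum_ip_i\max\{y_i,\widehat J-\lambda\}.
\]
By sampling from $p$, obtain an estimate $\widehat Y$ within $1$ of $Y$. Set $v_{h,N}(s)=\clip(\widehat Y-4;0,D)$.

\item \emph{Emit a token.} The target action is $a=p\,\mathbf 1_{\mathcal K}+(1-p(\mathcal K))\sigma$. For a block $I$, let $\hat f(I)$ be an empirical estimate of $p(\mathcal K\mid I)$, with $\hat f(I)=0$ if $p(I)=0$. Use the tree action $\hat a$ defined by
\[
\widehat W(I)=p(I)\hat f(I)+(1-\hat f(\X))\,\sigma(I).
\]
At depth $j\le j^*$ we have $\sigma(I)=2^{-j}$. At greater depth, $\sigma(I)$ is found by one halving run on the ancestor of $I$ at depth $j^*$.

\item \emph{Continue.} After emitting $i$, the plan $(h-1,N)$ is available at $si$. If $\sigma_i>0$, so is the plan $(h-1,N/K(B))$, where $B$ is the block at depth $j^*$ containing $i$. Continue with the available plan that promises more.
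\end{enumerate}

\section{Conclusion}

The optimal rate of the steganographic CMDP can be approached without listing its states. The cost is $n^{\kappa(\gamma)+o(1)}$ LLM calls per token, and $\Lambda(\beta,c)\ln n$ is the first-order loss at every smaller exponent. These are worst-case results for black-box access. The $n^{o(1)}$ factors in our construction are large at practical vocabulary sizes, and trained models may be much easier than the worst case. Reducing these factors, and finding properties of a model that lower the exponent, are natural next steps.

\section*{AI Use Disclosure}
This manuscript, including its proofs, was produced by an AI system.

\appendices

\section{Conventions and Auxiliary Lemmas}

Fix $\eps\in(0,1]$, with $\eps=1$ in the proof of Theorem \ref{thm:ach}. Put
\[
\ell=\ln(16n/\eps),\qquad\bar\lambda=D+\ln(1/\eps)+1=O(\ell).
\]
The coders use only prices $\lambda\in[0,\bar\lambda]$.

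\subsection{Randomized Steps}\label{app:random}

For a fixed price, every random ordering and every estimate has a label, which consists of a state and the parameters of the step. Each label has its own segment of the tape. Repeating a step therefore repeats its result, and quantities such as $v_{h,N}$ are fixed functions once the tape is given.

Conditioned on the segments that determine its inputs, each step will have its stated accuracy except with probability $\delta$, where $\ln(1/\delta)$ is a large constant multiple of $\ell^3$. In particular, by Hoeffding's inequality, $\alpha^{-2}\poly(\ell)$ samples estimate the mean of a variable of range $O(\ell)$ to within $\alpha$.

Each state has $e^{O(\ell)}$ labels. The analysis involves only states within $O(\ell\ln\ell)$ tokens of the prompt, and there are $e^{O(\ell^2\ln\ell)}$ of them. For each prompt, a union bound shows that all these steps are accurate, whether executed or not, except with probability $\eps/(4\bar\lambda)$. We argue on this event. Its complement lowers $R-\lambda C$ by at most $\eps/2$, since $|\Phi_s(a,0)|\le\bar\lambda$. All sample sizes are fixed in advance, so the bounds on calls hold for every tape.

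We also estimate values by simulation. A coder that draws $i$ from an action $a$ knows $a_i$ exactly. The variable $(1-p_{s,i}/a_i)_+$ has mean $\TV(a,p_s)$. The variable $\min\{-\ln a_i,\ln(n/\alpha)\}$ has mean within $\alpha$ of $H(a)$, because
\begin{equation}\label{eq:trunc}
\sum_ia_i\Big(\ln\frac{\alpha}{na_i}\Big)_+\le\sum_i\frac\alpha n=\alpha .
\end{equation}

\subsection{The One-Step Problem}

Part (a) of the next lemma is the water-filling solution of \cite{odstega} with a linear term added. Let $H_b$ denote the binary entropy.

\begin{lemma}\label{lem:one}
Let $p=p_s$, $\iota_i=\min\{-\ln p_i,\ln n\}$, and $F(q)=\max_a\Phi_s(a,q)$, at any price $\lambda\ge0$.
\begin{enumerate}
\item[(a)] Put $w_i(\mu)=\clip(p_i;e^{q_i-\mu},e^{q_i-\mu+\lambda})$. There is a $\mu$ with $\sum_iw_i(\mu)=1$, and $w(\mu)$ is then the unique maximizer.
\item[(b)] $F(q)\le\sum_ip_i\max\{\iota_i+q_i,\ \lse(q)-\lambda\}+2$.
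\item[(c)] If $a$ maximizes $\Phi_s(\cdot,\hat q)$, then $\Phi_s(a,q)\ge F(q)-\frac12\|q-\hat q\|_\infty^2$.
\item[(d)] If $q\in[0,\gamma D]^{\X}$ and $\tau=\TV(a,a')$, then $|\Phi_s(a,q)-\Phi_s(a',q)|\le\tau(D+\lambda)+H_b(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sum is continuous in $\mu$, at least $1$ at $\mu=\lse(q)$, and at most $1$ at $\mu=\lse(q)+\lambda$. On the simplex, $\TV(a,p)=\sum_i(a_i-p_i)_+$. At $a=w(\mu)$ we have $q_i-\ln a_i-\lambda\theta_i=\mu-\lambda$ for a subgradient $\theta_i$ of $(a_i-p_i)_+$. These are the optimality conditions of a strictly concave problem.

(b) Write $a=u+r$ with $u_i=\min\{a_i,p_i\}$, and let $\tau=\TV(a,p)=\sum_ir_i=\sum_i(p_i-u_i)$. The function $-x\ln x$ is subadditive. Moreover,
\[
-\sum_iu_i\ln u_i\le-\sum_iu_i\ln p_i+\tau,\qquad
\sum_ir_i(q_i-\ln r_i)\le\tau\,\lse(q)-\tau\ln\tau,
\]
by $\ln x\le x-1$ and the log-sum inequality. Since $\tau-\tau\ln\tau\le1$,
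\[
\Phi_s(a,q)\le\sum_iu_i(q_i-\ln p_i)+\sum_i(p_i-u_i)(\lse(q)-\lambda)+1 .
\]
Replacing $-\ln p_i$ by $\iota_i$ costs at most $1$, by \eqref{eq:trunc} applied to $p$ with $\alpha=1$.

(c) By Pinsker's inequality, $\Phi_s(\cdot,\hat q)$ is $1$-strongly concave in the $\ell_1$ norm. Let $a^*$ be the maximizer for $q$ and put $x=\|a^*-a\|_1$. Then $\Phi_s(a^*,q)-\Phi_s(a,q)\le x\|q-\hat q\|_\infty-x^2/2$, which gives the claim.

(d) Combine $|H(a)-H(a')|\le\tau\ln n+H_b(\tau)$ \cite{zhang} with $\ln n+\gamma D=D$.
\end{proof}

\subsection{Tree Actions}

\begin{lemma}\label{lem:tree}
Let $a$ be a distribution and $\nu$ a measure on $\X$. If $|\widehat W(I)-a(I)|\le\nu(I)$ for all blocks $I$, then the tree action $\hat a$ satisfies $\TV(\hat a,a)\le\lceil\log_2n\rceil\,\nu(\X)$.
\end{lemma}
\begin{proof}
At an internal block $I$, let $x$ and $y$ be the pairs of estimated and true masses of its children, and let $\tau_I$ be the total variation between the two splitting rules. For $x\ne0$,
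\[
2a(I)\tau_I=\Big\|\frac{\|y\|_1}{\|x\|_1}x-y\Big\|_1\le2\|x-y\|_1\le2\nu(I).
\]
The bound $a(I)\tau_I\le\nu(I)$ also holds when $x=0$. Coupling the two descents until they first separate gives $\TV(\hat a,a)\le\sum_Ia(I)\tau_I$. Each depth contributes at most $\nu(\X)$.
\end{proof}

\subsection{From Prices to the Budget}

\begin{lemma}\label{lem:cal}
Let $\Delta\ge0$ and $N\ge1$. Suppose that for every $\lambda\in[0,\bar\lambda]$ there is a coder $\pi_\lambda$ with $N$ calls per token such that, on every model,
\begin{equation}\label{eq:lag}
R(\pi_\lambda)-\lambda\big(C(\pi_\lambda)-\beta\big)\ge R^*(\beta)-\Delta .
\end{equation}
Then a coder with $N\eps^{-3}\poly(\ell)$ calls per token has $C\le\beta$ and $R\ge R^*(\beta)-\Delta-10\eps$ on every model.
\end{lemma}
\begin{proof}
Let $V^0$ and $R_0$ be the value and rate of the unmodified LLM. Lemma \ref{lem:one}(d) at price zero and the inequality $H_b(\tau)\le\eps+\tau\ln(1/\eps)$ give
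\[
H(a)+\gamma\langle a,V^0(s\,\cdot)\rangle-V^0(s)\le\eps+\bar\lambda\,\TV(a,p_s).
\]
Summing with weights $(1-\gamma)\gamma^t$ along any policy, we obtain
\begin{equation}\label{eq:mod}
R-R_0\le\eps+\bar\lambda C .
\end{equation}
Put $\zeta=\eps/\bar\lambda$. If $\beta\le\zeta$, the unmodified LLM loses at most $2\eps$. Assume therefore that $\beta>\zeta$.

Keep only the prices that are multiples of $\eps$. Since $|C-\beta|\le1$, for each $\lambda\in[0,\bar\lambda]$ one of the corresponding coders satisfies \eqref{eq:lag} up to $\eps$. By the minimax theorem, some mixture of them has
\[
R-\bar\lambda(C-\beta)_+\ge R^*(\beta)-\Delta-\eps .
\]
Estimate each of their rates to within $\eps$ and each deviation to within $\zeta$, with total failure probability at most $\zeta$. This takes $\eps^{-2}\poly(\ell)$ independent simulations of $O(\ell)$ tokens for each coder, with fresh tapes and prompts. Select the mixture that maximizes the estimate of $R-\bar\lambda(C-\beta)_+$, and let $\widehat C$ be its estimated deviation. Run it with probability $\theta=\min\{1,(\beta-\zeta)/(\widehat C+\zeta)\}$, and run the unmodified LLM otherwise.

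Suppose the estimates are accurate, and let $(R,C)$ belong to the selected mixture. Then $R-\bar\lambda(C-\beta)_+\ge R^*(\beta)-\Delta-5\eps$ and $\theta C\le\beta-\zeta$. Also
\[
(1-\theta)C\le(\widehat C+2\zeta-\beta)_+\le(C-\beta)_++3\zeta .
\]
By \eqref{eq:mod}, the resulting rate $R-(1-\theta)(R-R_0)$ is at least $R^*(\beta)-\Delta-9\eps$. Inaccurate estimates add at most $\zeta$ to the expected deviation and remove at most $\zeta\ln n\le\eps$ from the rate.
\end{proof}

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

We compare a plan at price $\lambda$ with the optimal policy at a second price $\lambda'=\lambda+\rho\ln n$. The freedom to choose $\rho$ is what gives the exact dependence on $\beta$. For $\rho\in\mathbb R$, define
\[
g_\rho(c)=\begin{cases}1,&c<0,\\ \max\{0,\ -\rho,\ L(c)-\rho\beta_{\lfloor c\rfloor+1}\},&c\ge0.\end{cases}
\]

\begin{lemma}[Exchange of effort for entropy]\label{lem:exchange}
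For $c\ge0$ and $0\le\eta\le1$,
\[
\gamma g_\rho(c-\eta)-(1-\gamma)(\eta+\rho)\le g_\rho(c).
\]
\end{lemma}
\begin{proof}
Put $c'=c-\eta$ and $m=\lfloor c\rfloor+1$. If $c'<0$, then $m=1$ and the left side is at most $\gamma-(1-\gamma)(c+\rho)=L(c)-\rho\beta_1$.

Let $c'\ge0$. Suppose that $\lfloor c'\rfloor=\lfloor c\rfloor$ or that $g_\rho(c')\in\{0,-\rho\}$. Then $g_\rho(c')\le g_\rho(c)+(1-\gamma)\eta$, so the left side is at most $\gamma g_\rho(c)+(1-\gamma)(-\rho)\le g_\rho(c)$.

In the remaining case, $\lfloor c'\rfloor+1=m-1$ and $g_\rho(c')=L(c')-\rho\beta_{m-1}$. Put $u=m-1-c'>0$, so that $u-\eta=m-1-c$. Then
\[
\gamma L(c')-(1-\gamma)\eta=2\gamma^m-\gamma+(1-\gamma)(\gamma u-\eta)
\le2\gamma^m-\gamma+(1-\gamma)(m-1-c)=L(c).
\]
Since $\gamma\beta_{m-1}+1-\gamma=\beta_m$, the left side is at most $L(c)-\rho\beta_m$.
\end{proof}

\begin{lemma}\label{lem:plan}
Fix $\lambda\in[0,\bar\lambda]$ and $\lambda'=\lambda+\rho\ln n\ge0$. With suitable sample sizes, the plans of Section \ref{sec:coder} have the following properties on the event of Appendix \ref{app:random}.
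\begin{enumerate}
\item[(a)] Computing $v_{h,N}(s)$ takes at most $N\poly(\ell)^h$ calls. For $N\ge1$, so does emitting each token.
\item[(b)] The value of the plan from $s$ at price $\lambda$ is at least $v_{h,N}(s)$.
\item[(c)] $v_{h,N}(s)\ge V_{\lambda'}(s)-Dg_\rho(\log_nN)-\omega_h$, where $\omega_h=\gamma^hD+O(\ln\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $h$, with $\omega_0=D$. If $h=0$ or $N<1$, then $v_{h,N}=0$ needs no calls. The unmodified LLM has nonnegative value and $V_{\lambda'}\le D$, which gives (b) and (c). Now let $h\ge1$ and $N\ge1$.

(a) Apart from the call for $p_s$, Steps 1--5 use $\poly(\ell)$ evaluations of $v_{h-1,N}$ and $\poly(\ell)$ halving runs. Each run has $O(\ell)$ stages. Stage $K$ costs at most $2K\cdot(N/K)\poly(\ell)^{h-1}$ calls.

(b) We may assume $v_{h,N}(s)>0$. Let $q_i$ be $\gamma$ times the promise of the plan chosen in Step 5 after token $i$. By induction, it suffices to prove $\Phi_s(\hat a,q)\ge v_{h,N}(s)$.

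Put $r=1-p(\mathcal K)$. Since $a\ge p$ on $\mathcal K$, we have $\TV(a,p)\le r$. Concavity of entropy and $(1-r)\ln(1-r)\ge-1$ give
\[
H(a)\ge\sum_{i\in\mathcal K}p_i\iota_i+rH(\sigma)-1 .
\]
The sets $B_{K(B)}$ at depth $j^*$ are disjoint, so $H(\sigma)=j^*\ln2+2^{-j^*}\sum_B\ln K(B)$. By Step 5, $H(\sigma)+\langle\sigma,q\rangle\ge J_{j^*}\ge\widehat J-1$ and $\iota_i+q_i\ge y_i$. Therefore
\[
\Phi_s(a,q)\ge\sum_{i\in\mathcal K}p_iy_i+r(\widehat J-\lambda)-2=Y-2\ge\widehat Y-3 .
\]
Let each $\hat f(I)$ be accurate to within $\xi$. Lemma \ref{lem:tree} with $\nu=\xi(p+\sigma)$ gives $\TV(\hat a,a)\le2\xi\lceil\log_2n\rceil$. For a suitable $\xi=1/\poly(\ell)$, Lemma \ref{lem:one}(d) yields $\Phi_s(\hat a,q)\ge\widehat Y-4\ge v_{h,N}(s)$.

(c) Now put $q_i=\gamma V_{\lambda'}(si)$ and $G=Dg_\rho(\log_nN)+\gamma\omega_{h-1}$. Apply the induction hypothesis at effort $N/K$, and then Lemma \ref{lem:exchange} with $\eta=\log_nK\in[0,1]$. Since $(1-\gamma)D=\ln n$, we get
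\begin{equation}\label{eq:key}
\ln K+z_K(i)\ge q_i-(\lambda'-\lambda)-G\qquad\text{for all $i$ and $K$}.
\end{equation}
Take any token $i$ in a block $B$. If $i$ is removed at stage $K$, then $\min_{B_K}z_K\ge z_K(i)$. If $i$ is never removed, the same inequality holds for $K=1$. In both cases \eqref{eq:key} applies, and so
\begin{equation}\label{eq:score}
\mathrm{score}(B)\ge\max_{i\in B}q_i-(\lambda'-\lambda)-G .
\end{equation}

We next relate the block maxima to $\lse(q)$. Sort the entries as $q_{(1)}\ge\dots\ge q_{(n)}$, and let $u$ maximize $u\,e^{q_{(u)}}$. Summing the harmonic series gives
\[
\lse(q)\le\ln u+q_{(u)}+\ln(1+\ln n).
\]
Let $M_0=2\ln(n/\delta)$. If $u<M_0$, take $j=0$. Otherwise take $j=\lfloor\log_2(u/M_0)\rfloor$. In the latter case, each block at depth $j$ is a uniformly random set of at least $nM_0/(2u)$ tokens, and it misses the top $u$ tokens with probability at most $e^{-M_0/2}=\delta/n$. Thus, except with probability $\delta$, every block at depth $j$ contains one of the top $u$ tokens. This is the accuracy we require of the ordering, and it is automatic for $j=0$.

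In both cases $2^j\ge u/(2M_0)$. With $\omega'=\ln(2M_0(1+\ln n))=O(\ln\ell)$, inequality \eqref{eq:score} gives
\[
\widehat J-\lambda\ge J_j-1-\lambda\ge\lse(q)-\lambda'-G-\omega'-1 .
\]
The induction hypothesis and $g_\rho\ge0$ also give $y_i\ge\iota_i+q_i-G$. By \eqref{eq:bellman} and Lemma \ref{lem:one}(b) at price $\lambda'$,
\[
Y\ge V_{\lambda'}(s)-G-\omega'-3 .
\]
Finally, $v_{h,N}(s)\ge\min\{D,Y-5\}$. This proves (c) with $\omega_h=\gamma\omega_{h-1}+\omega'+8$.
\end{proof}

We now prove the theorem. We may assume $c\le\kappa$. Let $h_0=O(\ln\ell)$ be the least positive integer with $\gamma^{h_0}D\le1$, and choose
\[
\rho=\frac{L(c)_+}{\beta_m}\quad\text{if }\beta\le\beta_m,\qquad
\rho=-\frac{L(c)_+}{1-\beta_m}\quad\text{if }\beta>\beta_m .
\]
In the first case $g_\rho(c)=0$, and in the second $g_\rho(c)=-\rho$. In both, $g_\rho(c)+\rho\beta=\Lambda(\beta,c)$.

If $\lambda'=\lambda+\rho\ln n\ge0$, let $\pi_\lambda$ be the plan $(h_0,n^c)$. Lemma \ref{lem:plan} and \eqref{eq:weak} give
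\[
R-\lambda C\ge R^*(\beta)-\lambda'\beta-g_\rho(c)\ln n-O(\ln\ell).
\]
This is \eqref{eq:lag} with $\Delta=\Lambda(\beta,c)\ln n+O(\ln\ell)$.

If $\lambda'<0$, then $\rho<0$ and $\lambda<-\rho\ln n$. Let $\pi_\lambda$ always use the uniform action. Then
\[
R-\lambda(C-\beta)\ge\ln n-\lambda(1-\beta)\ge R^*(\beta)-\Lambda(\beta,c)\ln n,
\]
so \eqref{eq:lag} holds again. Every $\pi_\lambda$ uses at most $n^c\ell^{O(\ln\ell)}$ calls per token. Lemma \ref{lem:cal} with $\eps=1$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We may assume $L(c)>0$. Identify $\X$ with $\mathbb Z_n$ and fix $B\subseteq\mathbb Z_n$ with $|B|=\lceil n^{m-c}\rceil\le n$. Choose $z$ uniformly in $\mathbb Z_n^m$ and put
\[
\mathcal W=z+\big(B\times\{0\}^{m-1}\big).
\]
Call a state \emph{rich} if its last $k_0$ tokens contain a word of $\mathcal W$ in consecutive positions. Any fixed state is rich with probability at most $2k_0n^{-c}$. At rich states let $p_s$ be uniform. At all other states let $p_s=p^0$, where $p^0$ outputs token $0$ with probability $1-1/n$ and a uniform token otherwise.

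\emph{The optimal rate.} Consider the policy that emits a uniform word of $\mathcal W$ and then follows the LLM. Its deviation is at most $\beta_m$. Its first action has entropy at least $(m-c)\ln n$, and $S_t$ is rich for $m\le t\le k_0$. Its rate is therefore at least
\[
\big((1-\gamma)(m-c)+\gamma^m-\gamma^{k_0+1}\big)\ln n
=\big(\beta_m+L(c)-\gamma^{k_0+1}\big)\ln n .
\]
Since $R^*(0)\ge0$, $R^*(1)=\ln n$, and $R^*$ is concave, for every $z$ and $\beta$ we have
\begin{equation}\label{eq:informed}
R^*(\beta)\ge\big(\beta+\Lambda(\beta,c)-\gamma^{k_0+1}\big)\ln n .
\end{equation}

\emph{The rate of the coder.} By Fano's inequality, every action satisfies
\[
H(a)\le(1-a_0)\ln n+\ln2\le\TV(a,p^0)\ln n+2 .
\]
Using this at states that are not rich, we get
\begin{equation}\label{eq:blind}
R\le C\ln n+2+(1-\gamma)\ln n\sum_{t\ge0}\gamma^t\Pr(S_t\text{ is rich}).
\end{equation}
Run the coder a second time, with the same prompt, tape, and message, on the model that returns $p^0$ everywhere. This run is independent of $z$. Consider its state at time $t$ and the at most $tN$ states it has queried by then. If none of them is rich, the two runs agree up to time $t$, and $S_t$ is not rich. Averaged over $z$, therefore,
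\[
\Pr(S_t\text{ is rich})\le2k_0n^{-c}(tN+1)\le\frac{2(t+1)}{\ln n}.
\]
For some $z$, the last term of \eqref{eq:blind} is thus at most $2/(1-\gamma)$. For this $z$, $C\le\beta$ implies $R\le\beta\ln n+4/(1-\gamma)$. Comparing with \eqref{eq:informed} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\subsection{Realizing a Greedy Action}

Fix $\lambda\in[0,\bar\lambda]$, and write $V=V_\lambda$ and $v_N=v_{h_0,N}$, with $h_0$ as in Appendix \ref{app:ach}. We use Lemma \ref{lem:plan} with $\rho=0$ and put $\omega=\omega_{h_0}$, so that $1\le\omega=O(\ln\ell)$. Part (b) gives $v_N\le V$. Since $g_0(\kappa)=0$, part (c) gives $v_{n^\kappa}\ge V-\omega$. Lemma \ref{lem:exchange} gives $\gamma Dg_0(\kappa-\eta)\le\eta\ln n$. Hence, for every power of two $K'\le n$,
\begin{equation}\label{eq:coarse}
\gamma V-\ln K'-\omega\le\gamma v_{n^\kappa/K'}\le\gamma V .
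\end{equation}
Evaluating $v_{n^\kappa/K'}$ takes at most $Q_0/K'$ calls, where $Q_0=n^\kappa\ell^{O(\ln\ell)}$.

The next lemma shows that these rough estimates can do all the searching. A more accurate and more expensive estimate $U$ is then needed at only a few tokens, so improving the accuracy does not raise the exponent of $n$.

\begin{lemma}\label{lem:greedy}
Let $U$ take values in $[0,D]$, satisfy $|U-V|\le\omega$, and cost $Q$ calls per evaluation. Let $a$ maximize $\Phi_s(\cdot,\gamma U(s\,\cdot))$, and let $\alpha\in(0,1]$ satisfy $\ln(1/\alpha)=O(\ell)$. With $\alpha^{-2}\poly(\ell)(Q+Q_0)$ calls, a coder can emit a token from a tree action $\hat a$ such that
\[
|\Phi_s(\hat a,q)-\Phi_s(a,q)|\le\alpha\qquad\text{for all }q\in[0,\gamma D]^{\X}.
\]
\end{lemma}
\begin{proof}
Use the blocks of any fixed ordering. Let $w_i=w_i(\mu)>0$ be as in Lemma \ref{lem:one}(a), for the vector $\gamma U(s\,\cdot)$. We first show how to estimate $w(I)=\sum_{i\in I}w_i$ within a factor $1\pm\xi$, for a given $\mu$, block $I$, and $\xi\le\frac14$.

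\emph{Exponential minima.} Draw independent unit exponential variables $T_i$ for $i\in I$. Then $\min_iT_i/w_i$ is exponential with rate $w(I)$. By the Chernoff bound, the reciprocal of the average of $\xi^{-2}\poly(\ell)$ such minima has the required accuracy. It remains to find each minimizer.

Let $Z_1\le Z_2\le\cdots$ be the sorted values $T_i/w_i$. By memorylessness, $Z_j=\sum_{r\le j}T'_r/W_r$, where the $T'_r$ are independent unit exponentials and $W_r\le W_1=w(I)$ is the weight remaining before the $r$th arrival. Thus
\[
Z_1/Z_j\le T'_1/(T'_1+\dots+T'_j).
\]
We have $\Pr(T'_1>x)=e^{-x}$ and $\Pr(T'_1+\dots+T'_j\le j/2)\le(\sqrt e/2)^j$. For $x\ge1$, it follows that $\sum_jZ_1/Z_j\le x+2x(1+\ln n)$ except with probability $O(e^{-x/6})$. Take $x=\poly(\ell)$ large enough to cover all repetitions with failure probability $\delta/2$. With $u_i=\ln(w_i/T_i)$ and $i^*$ the maximizer of $u_i$, we then have
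\begin{equation}\label{eq:heavy}
\sum_{i\in I}e^{u_i}\le Pe^{u_{i^*}},\qquad P=\poly(\ell).
\end{equation}

\emph{Finding $i^*$.} Write $u_i=f_i(\gamma U(si))$, where
\[
f_i(y)=\clip(\ln p_{s,i};\,y-\mu,\,y-\mu+\lambda)-\ln T_i
\]
is known, nondecreasing, and $1$-Lipschitz. Let $M=\poly(\ell)$ be a power of two larger than $Pe^{3\omega}$. Run only the stages $K\ge M$ of halving on $I$, with
\[
z_K(i)=f_i\big(\gamma v_{n^\kappa M/K}(si)\big).
\]
Each stage costs at most $2MQ_0$ calls, and at most $M$ tokens remain at the end. By \eqref{eq:coarse} and $|U-V|\le\omega$,
\[
u_i-\ln(K/M)-2\omega\le z_K(i)\le u_i+\omega .
\]
If $i^*$ were removed at stage $K$, each of the $K$ survivors would have $u_i\ge u_{i^*}-\ln(K/M)-3\omega$. Then $\sum_ie^{u_i}\ge Me^{-3\omega}e^{u_{i^*}}$, contrary to \eqref{eq:heavy}. So $i^*$ remains, and at most $M$ evaluations of $U$ identify it. One estimate of $w(I)$ therefore costs $\xi^{-2}\poly(\ell)(Q+Q_0)$ calls.

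\emph{Normalization.} Let $W(\mu)=\sum_{i\in\X}w_i(\mu)$. The function $\ln W$ is nonincreasing and $1$-Lipschitz. Also $W(0)\ge2$, and $W(\mu)\le1/e$ for $\mu\ge D+\lambda+1$. Bisection on a grid of mesh $\xi$ finds a point $\hat\mu$ such that the estimate of $W(\hat\mu)$ is at least $1$ and that of $W(\hat\mu+\xi)$ is less than $1$. Hence $|W(\hat\mu)-1|=O(\xi)$. Every $w_i$ is nonincreasing in $\mu$, so Lemma \ref{lem:one}(a) gives $\|w(\hat\mu)-a\|_1=|W(\hat\mu)-1|$.

Let $\widehat W(I)$ be the estimate of $w(I)$ at $\hat\mu$. Lemma \ref{lem:tree} with $\nu_i=\xi w_i(\hat\mu)+|w_i(\hat\mu)-a_i|$ gives $\TV(\hat a,a)=O(\xi\ell)$. For a suitable $\xi=\alpha/\poly(\ell)$, Lemma \ref{lem:one}(d) completes the proof.
\end{proof}

\subsection{Proof of Part 1}

Start from $U=v_{n^\kappa}$ and improve it in rounds. Each new estimate is clipped to $[0,D]$, which cannot increase its error. Put $\vartheta=(1-\gamma)/2$.

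\emph{Contraction rounds.} Take $\alpha=(1-\gamma)^2/16$ in Lemma \ref{lem:greedy}. Let the new estimate at $s$ be a simulation estimate of $\Phi_s(\hat a,\gamma U(s\,\cdot))$, accurate to within $\alpha$. By \eqref{eq:bellman}, an error bound $y$ becomes $\gamma y+2\alpha$. The error never exceeds $\omega$, and after $O(1+\ln\omega)$ rounds it is at most $\vartheta/2$. Each round multiplies $Q+Q_0$ by $\poly(\ell)$.

\emph{Squaring rounds.} Fix $T=O(\ell)$ with $\gamma^T(D+\bar\lambda/(1-\gamma))\le\vartheta\eps/4$. Suppose that $|U-V|\le\vartheta x$ with $\sqrt\eps\le x\le1$. Let $\pi$ use the action of Lemma \ref{lem:greedy} at every state, with $\alpha=\vartheta^2x^2/2$. By Lemma \ref{lem:one}(c),
\[
0\le V(s)-\Phi_s\big(\hat a,\gamma V(s\,\cdot)\big)\le\vartheta^2x^2 .
\]
Telescoping along a run of $\pi$ from $s$ gives
\begin{equation}\label{eq:square}
0\le V(s)-\E\sum_{t<T}\gamma^t\Phi_{S_t}(A_t,0)\le\frac{\vartheta x^2}2+\gamma^TD\le\frac{3\vartheta x^2}4 .
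\end{equation}
Estimate the expectation to within $\vartheta x^2/4$, using $x^{-4}\poly(\ell)$ simulated runs. The new estimate has error at most $\vartheta x^2$. The round multiplies $Q+Q_0$ by $(x^2)^{-4}\poly(\ell)$.

Choose $x_0,\dots,x_r$ with $x_{j+1}=x_j^2$ and $x_r=\sqrt\eps$, where $r=O(\ln\ell)$ is least such that $x_0\ge\frac12$. The contraction rounds supply error at most $\vartheta x_0$. Since $\prod_{j=1}^rx_j^{-4}\le x_r^{-8}$, after $r$ squaring rounds the error is at most $\vartheta\sqrt\eps$ and $Q\le n^\kappa\eps^{-4}\ell^{O(\ln\ell)}$. Each round looks $O(\ell)$ tokens further ahead, so the total depth is $O(\ell\ln\ell)$, as assumed in Appendix \ref{app:random}.

\emph{The coder.} Let $\pi_\lambda$ be the policy $\pi$ built from the last estimate, with $x=\sqrt\eps$. It uses $n^\kappa\eps^{-6}\ell^{O(\ln\ell)}$ calls per token. The steps from time $T$ onward contribute at least $-\gamma^T\bar\lambda/(1-\gamma)$ to its value. By \eqref{eq:square} and the choice of $T$, that value is at least $V(S_0)-\eps/2$. Accounting for the failure event and using \eqref{eq:weak}, we obtain \eqref{eq:lag} with $\Delta=\eps$. Lemma \ref{lem:cal} then gives $C\le\beta$ and a loss of at most $11\eps$. Replacing $\eps$ by $\eps/11$ proves Part 1.

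\subsection{Proof of Part 2}

Take $k_0=\lceil\ln\ln n/\ln(1/\gamma)\rceil$ and $c=\kappa-A/\ln n$, where $A>0$ is a constant. For large $n$ we have $c\ge0$, $k_0\ge m$, and $L(c)=(1-\gamma)(\kappa-c)$. The last identity also holds when $\kappa$ is an integer, because then $\gamma^\kappa=\frac12$. By Theorem \ref{thm:conv}, a coder that meets the budget on every model with at most $e^{-A}n^\kappa/(k_0\ln n)$ calls per token loses at least
\[
(1-\gamma)A\min\{\beta,1-\beta\}-1-\frac4{1-\gamma}
\]
on some model. This exceeds $1\ge\eps$ when $A$ is large enough. \qed

\end{document}
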